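# A Short Analysis of Multi-stage Convex Relaxation for Sparse Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the parameter estimation bound of Zhang (2010) for multi-stage convex relaxation in sparse least squares regression. Most of its proof is spent on a single weighted Lasso problem. We replace that analysis by two elementary steps:

- Random sampling of the error coordinates bounds the prediction error from below by a difference of squares.
- Comparing the objective at the estimate and at the target bounds the prediction error from above by a multiple of one factor of that difference.

Cancelling the common factor gives the bound that would hold if the error were exactly sparse. The result is a short, self-contained proof of the full theorem. It also weakens the eigenvalue condition, lowers the leading constant from 17 to 9/8, and lowers the contraction factor from 0.7 to 1/9.

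**Keywords:** sparsity, multi-stage convex relaxation, weighted Lasso, sparse eigenvalue, Maurey's empirical method

## 1. Introduction

The Lasso shrinks large coefficients as well as small ones. Multi-stage convex relaxation reduces this bias by solving a sequence of weighted Lasso problems, each of which lowers the penalty on coefficients that were large at the previous stage. Theorem 2 of Zhang (2010) shows that, under a sparse eigenvalue condition, the estimation error is bounded by a geometrically decaying term plus a term in which large coefficients contribute little or no bias.

The recursion between stages in that proof is simple, and we keep it. The difficulty lies in the bound for one stage. The error vector is not known to be sparse, while the assumption on the design concerns only sparse vectors. Constants also matter: the one-stage constant enters the contraction factor, so a bound that is correct only in order of magnitude does not prove the theorem.

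Our contribution is a short proof of a one-stage bound with constant one (Lemma 5). Together with a tail bound for the noise, it gives the theorem. Section 2 recalls the procedure, and Section 3 states the result and compares it with earlier work. Appendix A contains the whole proof, which uses no result from the sparse estimation literature.

## 2. Multi-stage Convex Relaxation

Let $X\in\mathbb R^{n\times d}$ be a fixed design matrix, and suppose that we observe
$$\mathbf y=X\bar{\mathbf w}+\boldsymbol\varepsilon .$$
Write $F=\{j:\bar{\mathbf w}_j\neq0\}$ and $\bar k=|F|\ge1$.

The regularizer $g$ enters only through its derivative. As in Zhang (2010), we take $g':\mathbb R\to[0,1]$ to be non-increasing, with $g'(t)=1$ for $t\le0$. It need not be continuous. For example, capped-$L_1$ regularization has $g'(t)=I(t\le\alpha)$, where $I$ denotes the indicator function.

Fix $\lambda>0$ and set $\hat{\mathbf w}^{(0)}=0$. For $\ell=1,2,\ldots$, the procedure takes $\hat{\mathbf w}^{(\ell)}$ to be any minimizer of
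$$Q_\ell(\mathbf w)=\frac1n\|X\mathbf w-\mathbf y\|_2^2+\sum_{j=1}^d\lambda_j^{(\ell-1)}|\mathbf w_j|,\qquad \lambda_j^{(\ell-1)}=\lambda g'(|\hat{\mathbf w}_j^{(\ell-1)}|).\tag{1}$$
Since $\lambda_j^{(0)}=\lambda$, the first stage is the Lasso. This is the algorithm in Figure 2 of Zhang (2010) with $q=1$. Each update is a local linear approximation step in the sense of Zou and Li (2008).

## 3. Theory of Sparse Regularization

We use the same noise model and design quantities as Zhang (2010).

**Assumption 3.1** *The variables $\varepsilon_1,\ldots,\varepsilon_n$ are independent, and for some $\sigma\ge0$ they satisfy $\mathbf E e^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all $i$ and all real $t$.*

**Definition 1** *The sparse eigenvalues $\rho_+(k)$ and $\rho_-(k)$ are the supremum and the infimum of $\|X\mathbf w\|_2^2/(n\|\mathbf w\|_2^2)$ over nonzero $\mathbf w$ with $\|\mathbf w\|_0\le k$.*

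The following theorem is proved in Appendix A.

**Theorem 2** *Suppose that Assumption 3.1 holds, and let $\eta\in(0,1)$. Let $s\ge2$ be an integer such that $\rho:=\rho_-(2\bar k+s)>0$ and*
$$\rho_+(1)/\rho\le1+0.5s/\bar k.\tag{2}$$
*Suppose that*
$$\lambda\ge20\sigma\sqrt{2\rho_+(1)\ln(2d/\eta)/n}\qquad\text{and}\qquad g'(\theta)\ge0.9,\quad\text{where }\theta=9\lambda/\rho .$$
*Define*
$$u=\sigma\sqrt{\rho_+(\bar k)}\left(\sqrt{7.4\bar k/n}+\sqrt{2.7\ln(2/\eta)/n}\right),\qquad B=2u+\lambda\Big(\sum_{j\in F}g'(|\bar{\mathbf w}_j|-\theta)^2\Big)^{1/2}.$$
*Then, with probability larger than $1-\eta$, for all $\ell\ge1$ simultaneously,*
$$\|\hat{\mathbf w}^{(\ell)}-\bar{\mathbf w}\|_2\le\frac{9}{8\rho}\left[B+9^{1-\ell}\sqrt{\bar k}\,\lambda\right].$$

The original statement follows at once.

**Corollary 3 (Zhang, 2010, Theorem 2)** *In Theorem 2, replace (2) by the conditions $s\ge2\bar k$ and $\rho_+(s)/\rho_-(2\bar k+2s)\le1+0.5s/\bar k$. Then, with probability larger than $1-\eta$, for all $\ell\geq 1$,*
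$$\|\hat{\mathbf w}^{(\ell)}-\bar{\mathbf w}\|_2\le\frac{17}{\rho_-(2\bar k+s)}B+0.7^\ell\frac{10}{\rho_-(2\bar k+s)}\sqrt{\bar k}\,\lambda .$$

**Proof** Condition (2) holds because $\rho_+(1)\le\rho_+(s)$ and $\rho\ge\rho_-(2\bar k+2s)$. Also $9/8\le17$ and $(9/8)9^{1-\ell}\le7\cdot0.7^{\ell-1}=10\cdot0.7^\ell$. ■

The proof in Zhang (2010) uses eight lemmas and two propositions. It derives a cone condition from the first order equations and separates the $s$ largest coordinates from the tail of the error. It then controls the cross terms through an auxiliary quantity $\pi(k,s)$, using two lemmas imported from Zhang (2009), and applies the first order equations again to the truncated error. The feature selection analysis of Zhang (2013) uses the same machinery. None of these steps is needed here. We also note that the last step in Zhang (2010) works on an event of probability $1-2\eta$. Lemma 4 below gives the stated $1-\eta$.

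The closest later analyses we know are those of Huang and Zhang (2012) and Fan et al. (2018), which prove contraction for more general losses. The former works with invertibility factors over a cone, and the latter with localized sparse and restricted eigenvalue conditions. Assuming a lower bound over a cone shortens the one-stage analysis. To obtain Corollary 3 in that way, however, one must still derive the lower bound from its hypothesis, with a constant good enough for the prescribed $\theta$. Lemma 5 goes directly from sparse eigenvalues to the error bound.

Several ingredients of our proof are known:

- The enlarged support and the estimate of the weights in Section A.1 are from Zhang (2010, Lemmas 11 and 12).
- Comparing objective values is standard for the Lasso (e.g., Bickel et al., 2009).
- The sampling step is Maurey's empirical method, which was applied to restricted eigenvalues by Rudelson and Zhou (2013) and Oliveira (2013, Lemma 5.1). Our calculation is that of Lecué and Mendelson (2017, Lemma 2.7), with one block of coordinates held fixed. The last two papers already show that column norms can replace upper sparse eigenvalues.
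- The Gaussian averaging in Lemma 4 follows Hsu et al. (2012).

The step we have not seen elsewhere is the cancellation (7), which combines the sampling bound and the objective comparison with no loss in the constant.

## 4. Discussion

The usual Lasso argument uses the $L_1$ term in the objective comparison to place the error in a cone, and then discards that term when bounding the 2-norm. In the notation of Lemma 5, doing so would cost a factor $(1-\beta^2/\mu^2)^{-1}$, which is far too large to give contraction. We keep the term instead. The resulting bound $\beta/\rho$ cannot be improved under the hypotheses of that lemma: it is attained by vectors supported on $S$ when $X^\top X/n=\rho I_d$. We do not claim that the constants of Theorem 2 are optimal.

The proof uses optimality only through the inequality $Q_\ell(\hat{\mathbf w}^{(\ell)})\le Q_\ell(\bar{\mathbf w})$. Theorem 2 therefore needs no uniqueness of the minimizers, and it holds unchanged for any inexact solutions that satisfy this inequality.

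## Appendix A. Proof of Theorem 2

For an index set $S$, let $\mathbf h_S$ be the vector that agrees with $\mathbf h$ on $S$ and vanishes elsewhere. Let $\mathbf e_j$ be the $j$-th coordinate vector, and put $\boldsymbol\xi=X^\top\boldsymbol\varepsilon/n$. The hypotheses of Theorem 2 are in force throughout.

The first lemma controls the noise.

**Lemma 4** *With probability larger than $1-\eta$, both $2\|\boldsymbol\xi\|_\infty\le0.11\lambda$ and $\|\boldsymbol\xi_F\|_2\le u$.*

**Proof** If $\sigma=0$, then $\boldsymbol\xi=0$ almost surely. Otherwise let $v_k=\sigma^2\rho_+(k)/n>0$. By Assumption 3.1,
$$\mathbf E e^{\mathbf a^\top\boldsymbol\xi}\le e^{\sigma^2\|X\mathbf a\|_2^2/(2n^2)}\le e^{v_k\|\mathbf a\|_2^2/2}\qquad\text{whenever }\|\mathbf a\|_0\le k.\tag{3}$$
Chernoff's bound gives $\Pr(|\boldsymbol\xi_j|>t)\le2e^{-t^2/(2v_1)}$. Since $0.055\lambda\ge1.1\sqrt{2v_1\ln(2d/\eta)}$, the first claim fails with probability at most
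$$2d\,\big(\eta/(2d)\big)^{1.21}\le2^{-0.21}\eta<7\eta/8.$$

Next let $\boldsymbol\gamma$ be a standard Gaussian vector on the coordinates in $F$, independent of $\boldsymbol\xi$, and write $v=v_{\bar k}$. Exchanging the order of integration and using (3), we get
$$\mathbf E e^{3\|\boldsymbol\xi_F\|_2^2/(8v)}=\mathbf E e^{\sqrt{3/(4v)}\,\boldsymbol\gamma^\top\boldsymbol\xi}\le\mathbf E e^{3\|\boldsymbol\gamma\|_2^2/8}=2^{\bar k}.$$
By Markov's inequality, except with probability at most $\eta/8$,
$$\|\boldsymbol\xi_F\|_2^2\le\tfrac83v\left[(\bar k+2)\ln2+\ln(2/\eta)\right]\le v\left[7.4\bar k+2.7\ln(2/\eta)\right]\le u^2,$$
where we used $\bar k+2\le3\bar k$. The two failure probabilities sum to less than $\eta$. ■

The second lemma is deterministic and handles a single stage.

**Lemma 5** *Let $|S|\le2\bar k$, $G=S^c$ and $0\le\beta<c\sqrt{2\bar k}$. If $\mathbf h\in\mathbb R^d$ satisfies*
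$$\frac1n\|X\mathbf h\|_2^2\le\beta\|\mathbf h_S\|_2-c\|\mathbf h_G\|_1,\tag{4}$$
*then $\|\mathbf h\|_2\le\beta/\rho$.*

**Proof** Write $x=\|\mathbf h_S\|_2$, $z=\|\mathbf h_G\|_2$, $L=\|\mathbf h_G\|_1$ and $m=L/\sqrt{2\bar k}$.

Let the random vector $V$ equal $L\,\mathrm{sgn}(\mathbf h_j)\mathbf e_j$ with probability $|\mathbf h_j|/L$, for $j\in G$. If $L=0$, take $V=0$. In either case $\mathbf EV=\mathbf h_G$. Take independent copies $V_1,\ldots,V_s$ and set $H=\mathbf h_S+s^{-1}\sum_iV_i$. For any matrix $M$, additivity of variances gives
$$\mathbf E\|MH\|_2^2=\|M\mathbf h\|_2^2+\frac1s\left(\mathbf E\|MV\|_2^2-\|M\mathbf h_G\|_2^2\right).\tag{5}$$
Since $\|H\|_0\le2\bar k+s$, we have $\rho\|H\|_2^2\le\|XH\|_2^2/n$. Also $\|V\|_2=L$ and $\|XV\|_2^2/n\le\rho_+(1)L^2$. Taking expectations, and using (5) with $M=I_d$ and with $M=X/\sqrt n$, we obtain
$$\rho\left(x^2+z^2+\frac{L^2-z^2}{s}\right)\le\frac1n\|X\mathbf h\|_2^2+\frac{\rho_+(1)L^2}{s}.$$
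Condition (2) says that $(\rho_+(1)-\rho)/s\le\rho/(2\bar k)$. As $s\ge2$, it follows that
$$\rho\left(x^2-m^2+z^2/2\right)\le\frac1n\|X\mathbf h\|_2^2.\tag{6}$$

Now put $\mu=c\sqrt{2\bar k}>\beta$, so that (4) reads $0\le\|X\mathbf h\|_2^2/n\le\beta x-\mu m$. If $x=0$, this forces $\mathbf h=0$. Otherwise it gives $m<x$ and $\|X\mathbf h\|_2^2/n\le\beta(x-m)$. Substituting into (6), with $R=\beta/\rho$, yields
$$z^2/2\le R(x-m)-(x^2-m^2)=(x-m)(R-x-m).\tag{7}$$
The first factor on the right is positive, so the second is nonnegative. Their product is therefore at most $x(R-x)$, and
$$\|\mathbf h\|_2^2=x^2+z^2\le x^2+2x(R-x)=R^2-(R-x)^2\le R^2.\qquad■$$

### A.1 Proof of Theorem 2

We work on the event of Lemma 4. For $\ell\ge1$, define
$$\mathbf h^{(\ell)}=\hat{\mathbf w}^{(\ell)}-\bar{\mathbf w},\qquad S_\ell=F\cup\{j:|\hat{\mathbf w}_j^{(\ell-1)}|>\theta\},$$
and let $\beta_\ell$ be the 2-norm of the vector with entries
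$$b_j=2|\boldsymbol\xi_j|+\lambda_j^{(\ell-1)}I(j\in F),\qquad j\in S_\ell .$$

*One stage.* Write $\mathbf h=\mathbf h^{(\ell)}$. Expanding $Q_\ell(\hat{\mathbf w}^{(\ell)})\le Q_\ell(\bar{\mathbf w})$ gives
$$\begin{aligned}\frac1n\|X\mathbf h\|_2^2&\le2\boldsymbol\xi^\top\mathbf h+\sum_{j\in F}\lambda_j^{(\ell-1)}|\mathbf h_j|-\sum_{j\notin F}\lambda_j^{(\ell-1)}|\mathbf h_j|\\&\le\beta_\ell\|\mathbf h_{S_\ell}\|_2-0.79\lambda\|\mathbf h_{S_\ell^c}\|_1 .\end{aligned}$$
The second line uses the Cauchy–Schwarz inequality on $S_\ell$, and $\lambda_j^{(\ell-1)}-2|\boldsymbol\xi_j|\ge\lambda g'(\theta)-0.11\lambda\ge0.79\lambda$ outside $S_\ell$.

Suppose that $|S_\ell|\le2\bar k$. Since $b_j\le1.11\lambda$ on $F$ and $b_j\le0.11\lambda$ on $S_\ell\setminus F$,
$$\beta_\ell^2\le(1.11^2+0.11^2)\bar k\lambda^2=1.2442\,\bar k\lambda^2<1.2482\,\bar k\lambda^2=2\bar k(0.79\lambda)^2 .$$
Lemma 5 applies with $c=0.79\lambda$. As $1.2442<(9/8)^2$, it gives
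$$\|\mathbf h^{(\ell)}\|_2\le\frac{\beta_\ell}{\rho}\le\frac{9\sqrt{\bar k}\,\lambda}{8\rho}=\frac{\sqrt{\bar k}\,\theta}{8}.\tag{8}$$
Every $j\in S_{\ell+1}\setminus F$ has $|\mathbf h_j^{(\ell)}|>\theta$, so by (8) there are at most $\bar k$ such indices. Thus $|S_{\ell+1}|\le2\bar k$. Since $S_1=F$, induction shows that (8) holds for all $\ell\ge1$.

*Recursion.* Let $\ell\ge2$. We claim that for every $j\in S_\ell$,
$$b_j\le\left[2|\boldsymbol\xi_j|+\lambda g'(|\bar{\mathbf w}_j|-\theta)\right]I(j\in F)+\frac\lambda\theta|\mathbf h_j^{(\ell-1)}|.\tag{9}$$
If $|\mathbf h_j^{(\ell-1)}|>\theta$, the last term exceeds $\lambda$. It then dominates $\lambda_j^{(\ell-1)}$ when $j\in F$, and $2|\boldsymbol\xi_j|$ when $j\notin F$. Otherwise $j$ must lie in $F$, and $|\hat{\mathbf w}_j^{(\ell-1)}|\ge|\bar{\mathbf w}_j|-\theta$, so (9) follows from the monotonicity of $g'$.

Taking 2-norms in (9), and using $\|\boldsymbol\xi_F\|_2\le u$ and $\lambda/\theta=\rho/9$, we get $\beta_\ell\le B+(\rho/9)\|\mathbf h^{(\ell-1)}\|_2$. By (8),
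$$\|\mathbf h^{(\ell)}\|_2\le\frac B\rho+\frac19\|\mathbf h^{(\ell-1)}\|_2 .$$
Iterating, and bounding $\|\mathbf h^{(1)}\|_2$ by (8), we conclude that
$$\|\mathbf h^{(\ell)}\|_2\le\frac{9B}{8\rho}+9^{1-\ell}\,\frac{9\sqrt{\bar k}\,\lambda}{8\rho}\qquad\text{for all }\ell\ge1.\qquad■$$

## References

Peter J. Bickel, Ya'acov Ritov, and Alexandre B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4):1705–1732, 2009.

Jianqing Fan, Han Liu, Qiang Sun, and Tong Zhang. I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error. *Annals of Statistics*, 46(2):814–841, 2018. arXiv:1507.01037.

Daniel Hsu, Sham M. Kakade, and Tong Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6, 2012. arXiv:1110.2842.

Jian Huang and Cun-Hui Zhang. Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *Journal of Machine Learning Research*, 13:1839–1864, 2012.

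Guillaume Lecué and Shahar Mendelson. Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, 19(3):881–904, 2017. Lemma numbering as in arXiv:1401.2188.

Roberto I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

Mark Rudelson and Shuheng Zhou. Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 59(6):3434–3447, 2013. arXiv:1106.1151.

Tong Zhang. Some sharp performance bounds for least squares regression with $L_1$ regularization. *Annals of Statistics*, 37(5A):2109–2144, 2009.

Tong Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research*, 11:1081–1107, 2010.

Tong Zhang. Multi-stage convex relaxation for feature selection. *Bernoulli*, 19(5B):2277–2293, 2013. arXiv:1106.0565.

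Hui Zou and Runze Li. One-step sparse estimates in nonconcave penalized likelihood models. *Annals of Statistics*, 36(4):1509–1533, 2008.
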